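# Sharp Approximation Threshold for the Inf-Stationarity Test in Sum-of-Squares Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract**

The diagonal bundle method of Karmitsa, Bagirov and Taheri for minimum sum-of-squares clustering stops when every subgradient of the cluster function is shorter than a tolerance. Otherwise, it needs a long subgradient to leave the current point. This paper determines how accurately the length of the longest subgradient can be computed in polynomial time when the dimension is part of the input. For each fixed number $k\ge2$ of clusters there is an exact threshold $\alpha_k$: every larger approximation factor is achievable, and every smaller one is NP-hard. We prove that
$$\tfrac2\pi(\ln k-4)\le\alpha_k^2\le\tfrac2\pi(\ln k+43).$$
An exact threshold within the same bounds exists when the centers are required to be Clarke stationary. The lower bound comes from explicit data sets with many ties between centers. The upper bound comes from a randomized rounding method which also returns a descent direction.

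*Keywords:* Cluster analysis, Nonsmooth optimization, DC function, Inf-stationarity, Hardness of approximation

## 1. Introduction

The minimum sum-of-squares clustering (MSSC) problem asks for $k$ centers that minimize the mean squared distance from a data point to its nearest center. Its objective is a difference of convex (DC) functions, the first of which is smooth [1, 2]. When some data points have several nearest centers, a Clarke stationary point may still admit descent directions. For this reason, a number of methods aim at inf-stationary, or directionally stationary, points. They enumerate active pieces [3], use random perturbations or directions [4, 5], or modify the $k$-means iteration [6].

The DCD-Bundle method of Karmitsa, Bagirov and Taheri [1] first finds a Clarke stationary point. It then checks whether all subgradients at this point are shorter than $\varepsilon$. If they are not, it moves against a subgradient of length at least $\varepsilon$ [1, Algorithm 5.2, Steps 2–4]. The finite termination proof in [1] takes this test and this subgradient as given. Both depend on one number, the length $\rho$ of the longest subgradient, which is also the rate of steepest descent. The procedure offered in [1] finds two different subgradients, but it gives no guarantee on their lengths.

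In this paper, we determine how far this step can be improved. For each fixed $k\ge2$, with the dimension part of the input, we identify a constant $\alpha_k$ such that $\rho$ can be approximated in polynomial time within every factor above $\alpha_k$. Every factor below $\alpha_k$ is NP-hard. Moreover,
$$\alpha_k^2=\frac2\pi\ln k+O(1).$$
The same statements hold, with a possibly smaller threshold, at Clarke stationary points. In particular, unless P = NP, the stopping test has no polynomial time implementation, even if its tolerance is relaxed by a constant factor independent of $k$.

Hardness of stationarity tests is known for piecewise affine functions and neural network losses [7, 8, 9]. Those results do not concern the cluster function, for which both Clarke stationarity and exact inf-stationarity can be tested in polynomial time. The closest earlier results are on Grothendieck-type problems. For $k=2$ the subdifferential is a zonotope, and the factor $\sqrt{\pi/2}$ of Rietz and Nesterov [10, 11] applies. Briët, Regev and Saket [12] proved that this factor is optimal for general zonotopes, so the case $k=2$ is essentially known. If the centers merge and every point is tied with all of them, then computing $\rho^2$ becomes the kernel clustering problem of Khot and Naor [13] with the identity comparison matrix. That problem can be approximated within a factor independent of $k$. The logarithmic growth found here arises because different points may be tied with different sets of centers.

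Several of our tools are borrowed. Assigning a point to the largest of several Gaussian scores goes back to Frieze and Jerrum [14], and truncation at a logarithmic cost appears in [15]. We scale the scores by max-stable random variables, which Andoni [16] used to estimate norms. Turning an integrality gap into a hardness result is the idea of Raghavendra [17] (see also [13, 18]), whose reductions start from unique games. A proof of the unique games conjecture has been announced [19], but we do not use it. We follow instead the subspace method of Guruswami, Raghavendra, Saket and Wu [20] and of [12]. The new parts are the rounding with the optimal constant, the matching example, and a relaxation for which the reduction again produces a clustering instance.

Section 2 fixes the notation and states two known theorems. Section 3 formulates the stopping test and its relaxations. The rounding method is analyzed in Section 4, and the examples are constructed in Section 5. Section 6 gives the reduction, Section 7 collects the results in the main theorem, and Section 8 contains conclusions.

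## 2. Notations and Background

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm and $B_\varepsilon(0)$ for the open ball of radius $\varepsilon$ about the origin. Further, $[k]=\{1,\dots,k\}$ and $s^+=\max\{s,0\}$. The coordinate vectors are $e_j$, and $\mathbf 1_R=\sum_{j\in R}e_j$. For an event $\mathcal E$, we denote by $\mathbb E[X;\mathcal E]$ the expectation of $X$ times the indicator of $\mathcal E$. A subscript, as in $\mathbb E_w$, indicates a uniform average over a finite set.

Set $\kappa=\sqrt{2\pi}$. Independent centered Gaussian variables $Z_1,Z_2$ with variances $s_1^2,s_2^2$ satisfy
$$\mathbb E\max\{Z_1,Z_2\}=\tfrac12\mathbb E|Z_1-Z_2|=\sqrt{s_1^2+s_2^2}\,/\kappa. \tag{1}$$

A *Fréchet variable* $F$ is defined by $\Pr(F\le s)=\exp(-s^{-2})$ for $s>0$. Its mean is $\sqrt\pi$. Let $F_j$ be independent copies of $F$ and let $c_j\ge0$. Multiplying distribution functions shows that $\max_jc_jF_j$ has the law of $\|c\|F$. Hence
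$$\mathbb E\max_jc_jF_j=\sqrt\pi\,\|c\|. \tag{2}$$

**THEOREM 2.1** [10, 11]. *For any vectors $c_0,\dots,c_M$ and any unit vectors $s_0,\dots,s_M$,*
$$\Big\|\sum_ic_is_i^T\Big\|_F^2\le\frac\pi2\max_{\epsilon_i=\pm1}\Big\|\sum_i\epsilon_ic_i\Big\|^2.$$

A *label cover instance* consists of a regular graph $(V,E)$ and a map $\psi_{e,w}:[L]\to[L']$ for each edge $e$ and each end $w$ of $e$. A labeling $\ell:V\to[L]$ *satisfies* $e=\{w,w'\}$ if $\psi_{e,w}(\ell(w))=\psi_{e,w'}(\ell(w'))$.

**THEOREM 2.2** ([20]; see [12, Theorem 2.1]). *For all $\zeta,\gamma>0$ there are integers $L,L'$, and an integer $t$ depending only on $\zeta$, with the following property. It is NP-hard to distinguish label cover instances in which some labeling satisfies all edges from those in which every labeling satisfies less than a fraction $\zeta$ of them. This holds for instances such that:*

1. *for each vertex $w$ and labels $i\ne i'$, at most a fraction $\gamma$ of the edges $e$ at $w$ have $\psi_{e,w}(i)=\psi_{e,w}(i')$;*
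2. *every fiber of every map $\psi_{e,w}$ has at most $t$ elements;*
3. *every set of $\theta|V|$ vertices spans at least $\theta^2|E|/2$ edges.*

## 3. Stopping Criterion for Clustering Problems

*Clustering Problem.* An *instance* consists of a set $A\subset\mathbb Q^n$ of $m$ distinct points and a vector $x=(x^1,\dots,x^k)$ of distinct centers in $\mathbb Q^n$. The cluster function is
$$f(x)=\frac1m\sum_{a\in A}\min_{j\in[k]}\|x^j-a\|^2=f_1(x)-f_2(x),$$
with the convex components
$$f_1(x)=\frac1m\sum_{a\in A}\sum_{j}\|x^j-a\|^2,\qquad f_2(x)=\frac1m\sum_{a\in A}\max_j\sum_{l\ne j}\|x^l-a\|^2.$$

Let $R_a\subseteq[k]$ index the centers nearest to $a$, and put $v_{aj}=\frac2m(x^j-a)$. A *fractional assignment* $\lambda$ gives each $a$ a probability vector $(\lambda_{aj})_{j\in R_a}$. By [1, Section 4], the Clarke subdifferential $\partial f(x)=\nabla f_1(x)-\partial f_2(x)$ consists of the vectors $\xi(\lambda)$ with blocks
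$$\xi(\lambda)^j=\sum_{a:\,j\in R_a}\lambda_{aj}v_{aj},\qquad j\in[k].$$
Its support function is
$$h(u)=\sum_{a\in A}\max_{j\in R_a}v_{aj}^Tu^j=-f'(x,-u). \tag{3}$$
We call the instance *Clarke stationary* if $0\in\partial f(x)$. This can be checked by linear programming.

*Stopping Criterion.* Define
$$\rho=\max_{\xi\in\partial f(x)}\|\xi\|=\max_{\|u\|\le1}h(u).$$
The point $x$ is inf-stationary exactly when $\rho=0$. The stopping criterion of [1],
$$\partial f_2(x)\subset\nabla f_1(x)+B_\varepsilon(0),$$
says that $\rho<\varepsilon$. An *$\alpha$-approximation* of $\rho$ is a number in $[\rho,\alpha\rho]$.

Long subgradients give large decreases. Indeed, the Hessian of $f_1$ is $2I$ and $f_2$ is convex, so
$$f(x-\xi/2)\le f(x)-\|\xi\|^2/4\qquad\text{for all }\xi\in\partial f(x). \tag{4}$$

The number $\rho_0=\max_{i\in[nk]}\max\{h(e_i),h(-e_i)\}$ is easy to compute, and
$$\rho_0\le\rho\le\sqrt{nk}\,\rho_0. \tag{5}$$
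Thus the case $\rho=0$ can be recognized, and we exclude it from now on.

**REMARK 3.1.** The two subgradients described in [1, Section 4] differ in the assignment of one tied point. This can lose a factor $m/4$. Take the centers $(-1,0)$ and $(1,0)$. Let $A$ consist of $(1,0)$ and the points $(0,s_i)$, $(-2,s_i)$ for $i\in[M]$, where $M\ge2$ and the distinct numbers $s_i\in[-1,1]$ sum to zero. Giving all tied points to the first center yields $\xi=0$. Reassigning one of them yields $\|\xi\|\le4/m$. Reassigning all of them yields $\|\xi\|=2\sqrt2M/m>1$.

*Relaxations.* A *feasible pair* $(\lambda,z)$ consists of a fractional assignment $\lambda$ and vectors $z_{aj}\in\mathbb R^d$, with $d$ arbitrary, such that
$$z_{aj}^Tz_{al}=\delta_{jl}\lambda_{aj}-\lambda_{aj}\lambda_{al}\qquad(a\in A,\ j,l\in R_a). \tag{6}$$
Here $\delta_{jl}$ is the Kronecker symbol. It follows that
$$\sum_{j\in R_a}z_{aj}=0,\qquad\sum_{j\in R_a}\|z_{aj}\|^2=1-\sum_{j\in R_a}\lambda_{aj}^2\le1-\frac1{|R_a|}. \tag{7}$$

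Put $W_j=\sum_{a:\,j\in R_a}v_{aj}z_{aj}^T$. Let $P$ be the orthogonal projection onto the orthogonal complement of $\operatorname{span}\{x^j-x^1: j\in[k]\}$. The vector $p_a=Pv_{aj}$ does not depend on $j$. Define
$$U^2=\max_{(\lambda,z)}\Big(\|\xi(\lambda)\|^2+\sum_j\|W_j\|_F^2\Big), \tag{8}$$
$$\Gamma^2=\max_{(\lambda,z)}\Big(\|\xi(\lambda)\|^2+\sum_j\|PW_j\|_F^2\Big). \tag{9}$$
The value $\rho$ is attained at an integral assignment, and such an assignment is feasible with $z=0$. Therefore $\rho\le\Gamma\le U$.

The constants studied in this paper are
$$\alpha_k=\sup\frac\Gamma\rho,\qquad\alpha_k^c=\sup_{0\in\partial f(x)}\frac\Gamma\rho, \tag{10}$$
where the suprema run over instances with $k$ centers and arbitrary $m$ and $n$.

**LEMMA 3.1.** *The number $U$ can be computed with relative error $\delta$ in time polynomial in the input size and $\log(1/\delta)$. So can the Gram matrix of a feasible pair that attains it up to this error. For fixed $k$ and $\delta$, the number $\Gamma$ can be computed with relative error $\delta$ in polynomial time.*

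*Proof.* Put $y_0=(1,0)$ and $y_{aj}=(\lambda_{aj},z_{aj})$. The Gram matrices of these vectors are exactly the positive semidefinite matrices $Y$ with
$$Y_{00}=1,\qquad Y_{aj,al}=\delta_{jl}Y_{0,aj},\qquad\sum_{j\in R_a}Y_{0,aj}=1.$$
They form a compact set. The objective in (8) equals $\sum_j\|\sum_av_{aj}y_{aj}^T\|_F^2$, which is linear in $Y$.

Eliminate one vector for each $a$ by the identity $\sum_jy_{aj}=y_0$. The reduced program has an explicit positive definite feasible point: choose an element of each $R_a$ independently and uniformly, and take the second moments of the constant $1$ and the remaining indicators. The ellipsoid method [21] therefore finds a feasible solution with any prescribed additive error in polynomial time. By (5), this gives the required relative error.

For (9), let $\xi_\parallel$ have the blocks $(I-P)\xi(\lambda)^j$. The objective equals
$$\|\xi_\parallel\|^2+\sum_j\Big\|\sum_{a:\,j\in R_a}p_ay_{aj}^T\Big\|_F^2.$$
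The second term and the vector $\xi_\parallel$ are linear in $Y$. Moreover, $\xi_\parallel$ lies in the ball of radius $\sqrt{nk}\rho_0$ of a known subspace of dimension at most $k(k-1)$. A grid in an orthogonal basis gives a rational $\delta\rho_0$-net of this ball with $(nk/\delta)^{O(k^2)}$ points. For each net point $c$, replace $\|\xi_\parallel\|^2$ by the affine function
$$2c^T\xi_\parallel-\|c\|^2=\|\xi_\parallel\|^2-\|\xi_\parallel-c\|^2$$
and solve the resulting semidefinite program. The largest optimal value lies between $\Gamma^2-\delta^2\rho_0^2$ and $\Gamma^2$. □

## 4. Rounding Method for Long Subgradients

The method of this section moves each center along a Gaussian direction with a heavy-tailed random length. By (2), the best of several such moves adds up their effects in the Euclidean norm, however many centers are tied. A Fréchet variable has infinite variance, so its tail must be cut. We make up for the cut by using the geometry of ties.

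*Reflections.* For $j\ne l$, let $Q_{jl}$ be the reflection in the linear hyperplane orthogonal to $x^j-x^l$, and let $Q_{jj}=I$. If $j,l\in R_a$, then $v_{aj}$ and $v_{al}$ have equal norms and their difference is parallel to $x^j-x^l$. Hence
$$Q_{jl}v_{aj}=v_{al}\qquad(j,l\in R_a). \tag{11}$$

*Algorithm.* Set $\tau=10\sqrt k$ and $\beta_k=\sqrt{\frac2\pi(\ln k+43)}$.

**ALGORITHM 4.1.** Finding a long subgradient.

Step 1: (*Relaxation*) Compute a feasible pair $(\lambda,z)$, with objective value $\Phi$ in (8), and a number $\bar\rho>0$ such that
$$U^2\le\bar\rho^{\,2}\le\frac{\ln k+43}{\ln k+41+\pi/2}\,\Phi.$$

Step 2: (*Random Direction*) Draw Fréchet variables $F_j$ and standard Gaussian vectors $G_j,G_{jl}\in\mathbb R^d$, all independent. For $j\in[k]$, set
$$u^j=\begin{cases}(F_j+\kappa)W_jG_j,&\text{if }F_j\le\tau,\\ 4\tau W_jG_j+20\sum_{l\in[k]}Q_{jl}W_lG_{jl},&\text{if }F_j>\tau.\end{cases}$$

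Step 3: (*Assignment*) Assign each $a$ to an index $j\in R_a$ that maximizes $v_{aj}^Tu^j$. Let $\xi_u$ be the resulting subgradient.

Step 4: (*Output*) Return $\bar\rho$ and the longer vector $\xi$ of $\xi_u$ and $\xi(\lambda)$.

By Lemma 3.1, $\bar\rho$ is computed in deterministic polynomial time, also when $k$ is part of the input. Factoring the Gram matrix and Steps 2–4 take polynomially many real arithmetic operations and random samples.

**LEMMA 4.1.** *Let $r\ge2$ and $X_j=(F_j+\kappa)g_j$ for $j\in[r]$, where the $F_j$ are Fréchet, the $g_j$ are standard Gaussian, and all are independent. For every $\sigma\in\mathbb R^r$ with nonnegative entries,*
$$\mathbb E\max_j\sigma_jX_j\ge\sqrt{\frac\pi2\Big(1-\frac1r\Big)}\,\|\sigma\|.$$

*Proof.* If $r=2$, condition on $F_1,F_2$. By (1), the expectation is at least $\|\sigma\|$, which suffices. Let $r\ge3$.

We first show that one variable $X=(F+\kappa)g$ satisfies
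$$\mathbb E(X-s)^+\ge\mathbb E(F/\sqrt2-s)^+\qquad\text{for all }s\ge0. \tag{12}$$
By continuity we may take $s>0$. Put $w=\sqrt{s^2+2}$. Given $g>0$, the event $Fg>s$ has probability $1-e^{-g^2/s^2}$. Integration over $g$ gives
$$\Pr(Fg>s)=\frac12\Big(1-\frac sw\Big),\qquad\mathbb E[g;Fg>s]=\frac2{\kappa w^2}.$$
Integrating the first formula over $[s,\infty)$ gives $\mathbb E(Fg-s)^+=(w-s)/2=1/(s+w)$. Consequently,
$$\mathbb E(X-s)^+\ge\mathbb E[X-s;Fg>s]=\frac1{s+w}+\frac2{w^2}. \tag{13}$$

The right side of (12) is at most $\min\{\sqrt{\pi/2},1/(2s)\}$. For $s\le1/2$, the bound (13) is at least $1/2+8/9>\sqrt{\pi/2}$. For $s\ge1/2$, we have
$$\frac1{2s}-\frac1{s+w}=\frac1{s(s+w)^2}\le\frac2{w^2}.$$
This proves (12).

For $M\ge0$, we have $\max\{\sigma_jX_j^+,M\}=M+(\sigma_jX_j-M)^+$. By (12), replacing the variables $X_j^+$ one at a time with independent copies of $F/\sqrt2$ cannot increase the expected maximum. Thus (2) gives
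$$\mathbb E\max_j\sigma_jX_j^+\ge\sqrt{\pi/2}\,\|\sigma\|. \tag{14}$$

Let $\mu=\mathbb E\min_j\sigma_j|X_j|$. The signs of the $X_j$ are independent of their absolute values, so
$$\mathbb E\max_j\sigma_jX_j=\mathbb E\max_j\sigma_jX_j^+-2^{-r}\mu,\qquad\mathbb E\max_j\sigma_jX_j^+\ge(1-2^{-r})\mu.$$
Hence $\mathbb E\max_j\sigma_jX_j$ is at least $1-1/(2^r-1)$ times the left side of (14). For $r\ge3$, this factor is at least $1-1/(2r)\ge\sqrt{1-1/r}$. □

**LEMMA 4.2.** *Let $a\in A$ and $\sigma_a=(\|W_j^Tv_{aj}\|)_{j\in R_a}$. The direction in Step 2 satisfies*
$$\mathbb E\max_{j\in R_a}v_{aj}^Tu^j\ge\sqrt{\frac\pi2\Big(1-\frac1{|R_a|}\Big)}\,\|\sigma_a\|.$$

*Proof.* Both sides vanish if $|R_a|=1$. Assume $|R_a|\ge2$, write $\sigma=\sigma_a$, and let the indices $j,l$ run over $R_a$.

We can write $v_{aj}^TW_jG_j=\sigma_jg_j$ with independent standard Gaussian variables $g_j$. Put $X_j=(F_j+\kappa)g_j$ and
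$$M=\max_jv_{aj}^Tu^j,\qquad M^\circ=\max_j\sigma_jX_j,\qquad\mathcal T=\{j\in R_a:F_j>\tau\}.$$
If $\mathcal T=\emptyset$, then $M=M^\circ$. Let $q=\Pr(F>\tau)$. By Lemma 4.1, it is enough to prove
$$\mathbb E[M^\circ;\mathcal T\ne\emptyset]\le q\sum_j(\tau\sigma_j+5\|\sigma\|)\le\mathbb E[M;\mathcal T\ne\emptyset]. \tag{15}$$

Consider the first inequality. Since $q\ge1/(\tau^2+1)$ and $\tau\ge10$,
$$\mathbb E[F;F>\tau]\le q\tau+1/\tau\le2.01\,q\tau\le\kappa q\tau.$$
As $\mathbb Eg_j^+=1/\kappa$, we get $\mathbb E[X_j^+;F_j>\tau]\le q(\tau+1)$. Also, (2) and Jensen's inequality give
$$\mathbb E\max_l\sigma_lX_l^+\le(\sqrt\pi+\kappa)\,\mathbb E\Big(\sum_l\sigma_l^2(g_l^+)^2\Big)^{1/2}\le\frac{\sqrt\pi+\kappa}{\sqrt2}\|\sigma\|\le4\|\sigma\|.$$
Using independence, we obtain
$$\mathbb E[M^\circ;\mathcal T\ne\emptyset]\le\sum_j\mathbb E\Big[\sigma_jX_j^++\max_{l\ne j}\sigma_lX_l^+;\,F_j>\tau\Big]\le q\sum_j\big((\tau+1)\sigma_j+4\|\sigma\|\big).$$
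This implies the first inequality in (15).

For the second, condition on all Fréchet variables. The scores $v_{aj}^Tu^j$ are then independent centered Gaussian variables, so the conditional mean of $M$ is nonnegative. If $j\in\mathcal T$, then by (11) the variance of the $j$-th score is at least
$$16\tau^2\sigma_j^2+400\|\sigma\|^2\ge8(\tau\sigma_j+5\|\sigma\|)^2.$$
By (1), the conditional mean of $M$ is then at least $\frac2{\sqrt\pi}(\tau\sigma_j+5\|\sigma\|)$. The events $\mathcal T=\{j\}$ are disjoint, and each has probability at least $qe^{-k/\tau^2}=qe^{-1/100}$. Since $\frac2{\sqrt\pi}e^{-1/100}>1$, the second inequality follows. □

**THEOREM 4.3.** *For every instance, Algorithm 4.1 returns a number $\bar\rho$ and a subgradient $\xi\in\partial f(x)$ such that*
$$\rho\le U\le\bar\rho\le\beta_k\rho,\qquad\mathbb E\|\xi\|^2\ge\bar\rho^{\,2}/\beta_k^2.$$
*In particular, $\alpha_k\le\beta_k$.*

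*Proof.* Put $S^2=\sum_j\|W_j\|_F^2$. By the definition of $W_j$, the Cauchy–Schwarz inequality and (7),
$$S^2=\sum_a\sum_{j\in R_a}v_{aj}^TW_jz_{aj}\le\sum_a\sqrt{1-1/|R_a|}\;\|\sigma_a\|.$$
Hence (3) and Lemma 4.2 give
$$\mathbb Eh(u)\ge\sqrt{\pi/2}\,S^2. \tag{16}$$

Next we bound the length of $u$. Since $\Pr(F^2>s)\le\min\{1,1/s\}$,
$$\mathbb E[(F+\kappa)^2;F\le\tau]\le1+\ln\tau^2+2\kappa\sqrt\pi+\kappa^2\le\ln k+21.$$
The second case of Step 2 has probability at most $\tau^{-2}$ for each $j$. Its total contribution to $\mathbb E\|u\|^2$ is therefore at most
$$\tau^{-2}\sum_j\big(16\tau^2\|W_j\|_F^2+400S^2\big)=20S^2.$$
Thus $\mathbb E\|u\|^2\le(\ln k+41)S^2$.

By Step 3, $h(u)=\xi_u^Tu$. Applying the Cauchy–Schwarz inequality in (16), we find
$$S^2\le\frac2\pi(\ln k+41)\,\mathbb E\|\xi_u\|^2.$$
It follows that
$$\Phi=\|\xi(\lambda)\|^2+S^2\le\frac2\pi\Big(\ln k+41+\frac\pi2\Big)\mathbb E\|\xi\|^2.$$
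Step 1 now gives $\bar\rho^{\,2}\le\beta_k^2\,\mathbb E\|\xi\|^2\le\beta_k^2\rho^2$. □

**REMARK 4.1.** Algorithm 4.1 can replace Steps 2–4 of [1, Algorithm 5.2]. If $\bar\rho<\varepsilon$, the stopping criterion is certified. Otherwise, by (4), the move to $x-\xi/2$ lowers $f$ by at least $\varepsilon^2/(4\beta_k^2)$ in expectation.

**LEMMA 4.4.** *If $|R_a|\le2$ for all $a$, then $U\le\sqrt{\pi/2}\,\rho$.*

*Proof.* For $R_a=\{j,l\}$, the vector $s_a=y_{aj}-y_{al}$ has unit length, and $y_{aj},y_{al}=(y_0\pm s_a)/2$. Let $c_a\in\mathbb R^{nk}$ have $v_{aj}/2$ in block $j$, $-v_{al}/2$ in block $l$, and zeros elsewhere. Let $c_0$ be the subgradient obtained by splitting all ties equally. Then
$$\partial f(x)=c_0+\sum_{|R_a|=2}\operatorname{conv}\{-c_a,c_a\},$$
and the objective in (8) is $\|c_0y_0^T+\sum_ac_as_a^T\|_F^2$. Apply Theorem 2.1. The sign of $c_0$ can be taken positive there, since reversing all signs preserves the norm. □

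## 5. Instances with a Logarithmic Gap

We now show that the constant $2/\pi$ in Theorem 4.3 cannot be lowered. The first step is to realize an arbitrary pattern of ties at a Clarke stationary point.

*Symmetric Systems.* A *symmetric system* is a finite family $(R_s,b_s)$, $s\in[M]$, with $\emptyset\ne R_s\subseteq[k]$ and $b_s\in\mathbb R^N$, whose members come in pairs $(R,b)$, $(R,-b)$. Given a pair $(\lambda,z)$ that satisfies (6) for the sets $R_s$, put
$$\rho_*=\max_{\|u\|\le1}\sum_s\max_{j\in R_s}b_s^Tu^j,\qquad S_*^2=\sum_j\Big\|\sum_{s:\,j\in R_s}b_sz_{sj}^T\Big\|_F^2.$$

**LEMMA 5.1.** *Every symmetric system with $\rho_*>0$ satisfies $\alpha_k^c\ge S_*/\rho_*$.*

*Proof.* By continuity, we may assume that the $b_s$ are rational. For a rational $\eta>0$, define points of $\mathbb R^N\times\mathbb R^k\times\mathbb R$ by
$$x^j=(0,\eta e_j,0),\qquad a^s=(-b_s,\eta\mathbf 1_{R_s},\eta s),\qquad c^j=x^j+\sum_{s:\,\min R_s=j}(x^j-a^s).$$
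Let $A$ consist of all $a^s$ and $c^j$.

The nearest centers of a point correspond to the largest entries of its second block. Thus they are indexed by $R_s$ for $a^s$, and by $\{j\}$ for $c^j$. The $a^s$ have distinct positive last coordinates. The $c^j$ have nonpositive last coordinates and distinct nearest centers. Hence all $m=M+k$ points are distinct.

Assign $a^s$ to $\min R_s$ and $c^j$ to $j$. By the definition of $c^j$, the resulting subgradient is zero. So the instance is Clarke stationary.

By symmetry, the first block of $c^j$ is zero. As $\eta\to0$, we therefore have $x^j-c^j\to0$ and $x^j-a^s\to(b_s,0,0)$, which gives $\frac m2\rho\to\rho_*$. The projection $P$ leaves the first block unchanged, so $\frac m2\Gamma\ge S_*$ for every $\eta$. □

*Ties of All Sizes.* The main example has two points for each set of at least two centers.

**THEOREM 5.2.** *For every $k\ge2$, we have $(\alpha_k^c)^2\ge\frac2\pi(\ln k-4)$.*

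*Proof.* We may assume $\ln k>4$. Take $N=1$. For each $R\subseteq[k]$ with $r=|R|\ge2$, include two members with
$$b_{(R,\pm)}=\pm\frac{r^{-3/2}}{2\binom kr},\qquad\lambda_{(R,\pm),j}=\frac1r,\qquad z_{(R,\pm),j}=\pm\frac{e_j-\mathbf 1_R/r}{\sqrt r}\in\mathbb R^k.$$
Condition (6) holds, because $z_j^Tz_l=(\delta_{jl}-1/r)/r$ for each member.

Write $H_k=\sum_{r=1}^k1/r$. A fraction $r/k$ of the sets of size $r$ contain $j$. So the $j$-th entry of $\sum_{s:\,j\in R_s}b_sz_{sj}$ equals
$$\sum_{r=2}^k\frac rk\cdot\frac1{r^2}\Big(1-\frac1r\Big)\ge\frac{H_k-\pi^2/6}k.$$
Hence
$$S_*^2\ge(H_k-\pi^2/6)^2/k. \tag{17}$$

To bound $\rho_*$, let $u_{(1)}\ge\dots\ge u_{(k)}$ be the ordered entries of $u\in\mathbb R^k$. Counting the sets by their largest and their smallest entry gives
$$\sum_s\max_{j\in R_s}b_su^j=\frac12\sum_{i=1}^k(c_i-c_{k+1-i})u_{(i)},\qquad c_i=\sum_{r=2}^kr^{-3/2}\frac{\binom{k-i}{r-1}}{\binom kr}.$$
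Since $c_i\ge0$, we obtain
$$\rho_*^2\le\frac14\sum_i(c_i-c_{k+1-i})^2\le\frac12\sum_ic_i^2.$$
Furthermore,
$$\frac{\binom{k-i}{r-1}}{\binom kr}=\frac rk\cdot\frac{\binom{k-i}{r-1}}{\binom{k-1}{r-1}}\le\frac rk\Big(\frac{k-i}{k-1}\Big)^{r-1}\le\frac rk\,e^{-(r-1)(i-1)/k}.$$
Comparing the $r$-th term of $c_i$ with an integral over $[r-2,r-1]$ yields
$$c_i\le\frac1k\int_0^ks^{-1/2}e^{-s(i-1)/k}\,ds.$$
Thus $c_1\le2/\sqrt k$, and $c_i\le\sqrt{\pi/(k(i-1))}$ for $i\ge2$. Therefore
$$\rho_*^2\le\frac{4+\pi H_k}{2k}. \tag{18}$$

Lemma 5.1, (17) and (18) give
$$(\alpha_k^c)^2\ge\frac2\pi\cdot\frac{(H_k-\pi^2/6)^2}{H_k+4/\pi}\ge\frac2\pi\Big(H_k-\frac{\pi^2}3-\frac4\pi\Big)\ge\frac2\pi(\ln k-4).$$
The second inequality uses $(H-a)^2=(H+b)(H-2a-b)+(a+b)^2$, and the third uses $H_k\ge\ln k+0.577$. □

For small $k$, Grothendieck's classical Gaussian example gives a better bound.

**LEMMA 5.3.** *For every $k\ge2$, we have $\alpha_k^c\ge\sqrt{\pi/2}$.*

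*Proof.* Draw independent standard Gaussian vectors $G_1,\dots,G_M\in\mathbb R^N$. Use the members $(\{1,2\},\pm G_i/(2M))$, with $\lambda_{s1}=\lambda_{s2}=1/2$ and $z_{s1}=-z_{s2}=b_s/(2\|b_s\|)$.

The function maximized in $\rho_*$ is $\frac1{2M}\sum_i|G_i^T(u^1-u^2)|$. By the law of large numbers it converges almost surely to $\|u^1-u^2\|/\kappa$. The convergence is uniform on the unit ball, because the Lipschitz constants stay bounded. Thus $\rho_*\to1/\sqrt\pi$.

Similarly,
$$\sum_sb_sz_{s1}^T=\frac1{2M}\sum_i\frac{G_iG_i^T}{\|G_i\|}\to\frac{\mathbb E\|G_1\|}{2N}I,$$
so $S_*\to\mathbb E\|G_1\|/\sqrt{2N}$. This tends to $1/\sqrt2$ as $N\to\infty$. Apply Lemma 5.1. □

## 6. Hardness of the Stopping Test

In this section, any instance with a gap between $\Gamma$ and $\rho$ is turned into a hardness proof with the same factor. We begin with two auxiliary results. The first is the decoding argument of [12, Section 3] and [20], restated in the form that we need.

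**LEMMA 6.1.** *For every $\delta\in(0,1)$ there is an integer $L$ for which the following problem is NP-hard. Given a set $V$ whose size is a perfect square and a rational subspace $H\subseteq(\mathbb R^L)^V$, distinguish between the cases:*

- *YES: $(e_{\ell(w)})_{w\in V}\in H$ for some $\ell:V\to[L]$;*
- *NO: every $b\in H$ satisfies $\mathbb E_w\|b_w\|_\infty\le\delta(\mathbb E_w\|b_w\|^2)^{1/2}$.*

*Proof.* Apply Theorem 2.2 with $\zeta=\delta^{12}/2^{26}$. This fixes $t$. Put $N=1024t^2/\delta^4$ and $\gamma=\delta^4/(1024N^2)$. Define $H$ by the equations
$$\sum_{i\in\psi_{e,w}^{-1}(s)}b_w(i)=\sum_{i\in\psi_{e,w'}^{-1}(s)}b_{w'}(i)\qquad(e=\{w,w'\}\in E,\ s\in[L']). \tag{19}$$
A labeling that satisfies all edges gives the YES case.

Suppose that the NO case fails. Then some $b\in H$ has $\mathbb E_w\|b_w\|^2=1$ and $\mathbb E_w\|b_w\|_\infty>\delta$. Let
$$V_0=\{w:\|b_w\|_\infty\ge\delta/2,\ \|b_w\|\le4/\delta\},\qquad\theta=|V_0|/|V|.$$
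Splitting the average gives $\delta<\delta/2+\delta/4+\sqrt\theta$. Hence $\theta>\delta^2/16$, and $V_0$ spans at least $\delta^4|E|/512$ edges.

For $w\in V_0$, put
$$K_w=\{i:|b_w(i)|\ge\delta/4\},\qquad K_w'=\{i:|b_w(i)|\ge\delta/(8t)\}.$$
Then $|K_w|\le256/\delta^4$ and $|K'_w|\le N$. Call an edge $e$ inside $V_0$ *good* if $\psi_{e,w}$ is injective on $K_w'$ at both ends $w$. By property 1 of Theorem 2.2, at most $\gamma N^2|E|$ edges inside $V_0$ are not good. So at least $\delta^4|E|/1024$ edges are good.

Let $e=\{w,w'\}$ be good, and let $i$ index an entry of $b_w$ of largest modulus. For $s=\psi_{e,w}(i)$, the left side of (19) has modulus at least $\delta/2-\delta/8$. On the right, the indices outside $K'_{w'}$ contribute at most $\delta/8$, and at most one index lies in $K'_{w'}$. Such an index must therefore exist and belong to $K_{w'}$.

Label each $w\in V_0$ independently and uniformly from $K_w$. Every good edge is satisfied with probability at least $(\delta^4/256)^2$. Thus some labeling satisfies at least a fraction $\zeta$ of all edges.

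Finally, replace $(V,H)$ by the direct sum of $|V|$ copies. The new size is a perfect square. The YES case is preserved, and so is the NO case by the concavity of the square root. □

The second result is a one-sided form of Lindeberg's replacement argument. We write $\max(y)$ for the largest entry of a vector $y$.

**LEMMA 6.2.** *Let $\varphi_1,\dots,\varphi_L$ be independent random vectors in $\mathbb R^d$ with $\mathbb E\varphi_i=0$, $\mathbb E\varphi_i\varphi_i^T\preceq I$ and $\|\varphi_i\|\le K$. Let $G_1,\dots,G_L$ be independent standard Gaussian vectors. For all $c\in\mathbb R^r$ and $M_i\in\mathbb R^{r\times d}$,*
$$\mathbb E\max\Big(c+\sum_iM_i\varphi_i\Big)\le\mathbb E\max\Big(c+\sum_iM_iG_i\Big)+C_0\Big(\sum_i\|M_i\|_F^3\Big)^{1/3},$$
*where $C_0$ depends only on $r$, $d$ and $K$.*

*Proof.* We may assume that $\theta=(\sum_i\|M_i\|_F^3)^{1/3}$ is positive. The function $\Lambda(y)=\theta\ln\sum_je^{y_j/\theta}$ is convex, and $\max(y)\le\Lambda(y)\le\max(y)+\theta\ln r$. Its third derivative in a direction $y'$ is $\theta^{-2}$ times a third central moment of the entries of $y'$. So it has modulus at most $8\|y'\|^3/\theta^2$.

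Replace $\varphi_i$ by $G_i$, one index at a time, and expand $\Lambda$ about the sum of the other terms. The first-order terms have mean zero. The mean of the second-order term does not decrease, because $\nabla^2\Lambda\succeq0$ and $\mathbb E\varphi_i\varphi_i^T\preceq I$. The two remainders total at most
$$\tfrac43\theta^{-2}\big(K^3+\mathbb E\|G_i\|^3\big)\|M_i\|_F^3.$$
Summing over $i$ proves the claim with $C_0=\ln r+\frac43(K^3+\mathbb E\|G_1\|^3)$. □

The reduction makes copies of the data points and appends new coordinates to them. All centers are zero in these coordinates, so the ties do not change.

**THEOREM 6.3.** *Let $\alpha\ge1$, and suppose that some instance with $k$ centers has $\Gamma>\alpha\rho$. Then it is NP-hard to decide, given an instance with $k$ centers and a rational $\varepsilon>0$, whether its longest subgradient has length at least $\varepsilon$ or less than $\varepsilon/\alpha$. If the first instance is Clarke stationary, this remains true for Clarke stationary inputs.*

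*Proof.* Fix the instance $(A,x)$ with $\Gamma>\alpha\rho$. Its parameters $m,n,k$ are constants of the reduction.

*Discretization.* Let $(\lambda,z)$ attain (9). For $a\in A$, choose $J_a\in R_a$ with probabilities $\lambda_{aj}$, and put $\varphi_a=z_{aJ_a}/\lambda_{aJ_a}$. Note that $z_{aj}=0$ when $\lambda_{aj}=0$. Thus $\mathbb E[\varphi_a;J_a=j]=z_{aj}$, and $\mathbb E\varphi_a=0$ by (7).

The covariance of $\varphi_a$ has the same nonzero eigenvalues as the Gram matrix of the vectors $z_{aj}/\sqrt{\lambda_{aj}}$ with $\lambda_{aj}>0$. By (6), this Gram matrix is an orthogonal projection. Hence
$$\mathbb E\varphi_a=0,\qquad\mathbb E\varphi_a\varphi_a^T\preceq I. \tag{20}$$

Approximate the probabilities and the values of $\varphi_a$ by rationals. Then subtract the new mean and multiply by a rational factor slightly below one, so that (20) holds again. After this arbitrarily small change, we may regard $J_a:\Omega\to R_a$ and $\varphi_a:\Omega\to\mathbb Q^d$ as functions on a common finite set $\Omega$ with the uniform distribution. Define
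$$\lambda'_{aj}=\Pr(J_a=j),\qquad z'_{aj}=\mathbb E[\varphi_a;J_a=j],\qquad T_j=\sum_{a:\,j\in R_a}p_a(z'_{aj})^T.$$
If the change is small enough, then
$$\Gamma'=\Big(\|\xi(\lambda')\|^2+\sum_j\|T_j\|_F^2\Big)^{1/2}>\alpha\rho.$$
Fix a rational $\varepsilon$ with $\alpha\rho<\varepsilon<\Gamma'$.

*Construction.* Take $(V,H)$ from Lemma 6.1, with $\delta$ to be chosen. Consider arrays $C=(C_{w,i})_{w\in V,\,i\in[L]}$ of $n\times d$ matrices, with the Euclidean inner product. Such an array consists of $nd$ scalar arrays in $(\mathbb R^L)^V$. Let $\Pi$ project each of them orthogonally onto $H$.

For $a\in A$, $w\in V$ and $\omega\in\Omega^L$, let $D(a,w,\omega)$ be the array with entry $p_a\varphi_a(\omega_i)^T$ at $(w,i)$ for $i\in[L]$, and zeros elsewhere. Let $\iota$ be an injective integer function on $V\times\Omega^L$ with sum zero and $|\iota|\le|V||\Omega|^L$. For a small rational $\eta>0$, the new centers and data points are
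$$\hat x^j=(x^j,0,0),\qquad\hat a(w,\omega)=\Big(a,\ -\tfrac m2\sqrt{|V|}\;\Pi D(a,w,\omega),\ \eta\,\iota(w,\omega)\Big).$$

These are $m|V||\Omega|^L$ distinct rational points, computable in polynomial time. The nearest centers of $\hat a(w,\omega)$ are indexed by $R_a$. If $\xi(\lambda^*)=0$, give every copy of $a$ the assignment $\lambda_a^*$. The resulting subgradient is zero, because $\mathbb E\varphi_a=0$ and $\sum\iota=0$. So Clarke stationarity is preserved.

The last coordinate changes any subgradient by at most $2\eta|V||\Omega|^L$. An inverse polynomial $\eta$ makes this smaller than any prescribed constant. It is therefore enough to omit this coordinate and to prove both bounds with a constant margin.

Let $\hat\rho$ and $\hat h$ denote the length of the longest subgradient and the support function after this omission. For a direction $(u^j,C^j)_{j\in[k]}$, put $Z^j=\sqrt{|V|}\,\Pi C^j$. Then
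$$\hat h(u,C)=\mathbb E_w\sum_{a\in A}\mathbb E_\omega\max_{j\in R_a}\Big(v_{aj}^Tu^j+\sum_{i=1}^Lp_a^TZ^j_{w,i}\varphi_a(\omega_i)\Big). \tag{21}$$

*The YES case.* Let $u=\xi(\lambda')$. Put $C^j_{w,i}=T_j/\sqrt{|V|}$ if $i=\ell(w)$, and $C^j_{w,i}=0$ otherwise. Then $\Pi C^j=C^j$, and the direction $(u,C)$ has norm $\Gamma'$. Bound the maximum in (21) from below by its term with $j=J_a(\omega_{\ell(w)})$. This gives
$$\hat h(u,C)\ge\sum_a\sum_{j\in R_a}\big(\lambda'_{aj}v_{aj}^Tu^j+p_a^TT_jz'_{aj}\big)=(\Gamma')^2.$$
Therefore $\hat\rho\ge\Gamma'>\varepsilon$.

*The NO case.* Let $(u,C)$ have norm at most one, and put $\nu_{w,i}=(\sum_j\|Z^j_{w,i}\|_F^2)^{1/2}$. Then
$$\|u\|^2+\mathbb E_w\sum_i\nu_{w,i}^2\le1. \tag{22}$$
For each $w$, define a random direction for the original instance by
$$\tilde u_w^j=u^j+P\sum_iZ^j_{w,i}G_i.$$
Apply Lemma 6.2 to each pair $(w,a)$ in (21), and use $p_a^T=v_{aj}^TP$. We obtain
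$$\hat h(u,C)\le\mathbb E_w\mathbb E\,h(\tilde u_w)+C_1\,\mathbb E_w\Big(\sum_i\nu_{w,i}^3\Big)^{1/3}, \tag{23}$$
where $C_1$ does not depend on $\delta$, $L$ or $V$.

We have $h(\tilde u_w)\le\rho\|\tilde u_w\|$, and (22) gives $\mathbb E_w\mathbb E\|\tilde u_w\|^2\le1$. So the first term in (23) is at most $\rho$.

The arrays $Z^j$ consist of $knd$ scalar arrays $b\in H$, each with $\mathbb E_w\|b_w\|^2\le1$. The NO case gives $\mathbb E_w\max_i\nu_{w,i}\le knd\,\delta$. By Hölder's inequality and (22),
$$\mathbb E_w\Big(\sum_i\nu_{w,i}^3\Big)^{1/3}\le\Big(\mathbb E_w\max_i\nu_{w,i}\Big)^{1/3}\Big(\mathbb E_w\sum_i\nu_{w,i}^2\Big)^{1/3}\le(knd\,\delta)^{1/3}.$$
Hence $\hat\rho\le\rho+C_1(knd\,\delta)^{1/3}$. This is less than $\varepsilon/\alpha$ for a sufficiently small constant $\delta$. □

## 7. Approximation Threshold

We can now state the main result, for the constants defined in (10).

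**THEOREM 7.1.** *Fix $k\ge2$, and let the number of data points and the dimension be part of the input.*

1. *For every $\alpha>\alpha_k$, an $\alpha$-approximation of $\rho$ can be computed in deterministic polynomial time.*
2. *For every $1\le\alpha<\alpha_k$, it is NP-hard to distinguish $\rho\ge\varepsilon$ from $\rho<\varepsilon/\alpha$. In particular, computing an $\alpha$-approximation is NP-hard.*
3. *For Clarke stationary inputs, both statements hold with $\alpha_k^c$ in place of $\alpha_k$.*
4. *We have $\alpha_2=\alpha_2^c=\sqrt{\pi/2}$ and*
$$\max\Big\{\frac\pi2,\ \frac2\pi(\ln k-4)\Big\}\le(\alpha_k^c)^2\le\alpha_k^2\le\frac2\pi(\ln k+43).$$

*Proof.* By Lemma 3.1, we can compute a number in $[\Gamma,(1+\delta)\Gamma]$. It lies in $[\rho,(1+\delta)\alpha_k\rho]$, and in $[\rho,(1+\delta)\alpha_k^c\rho]$ for Clarke stationary inputs. If $\alpha$ is below one of the suprema in (10), then some instance of the corresponding class has $\Gamma>\alpha\rho$, and Theorem 6.3 applies. This proves statements 1–3. Statement 4 follows from Theorems 4.3 and 5.2 and Lemmas 4.4 and 5.3. □

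**COROLLARY 7.2.** *Suppose that $\mathrm P\ne\mathrm{NP}$. Fix $k\ge2$ and $1\le\alpha<\alpha_k^c$. No deterministic polynomial time algorithm performs any of the following tasks on all Clarke stationary instances with $k$ centers:*

1. *deciding the stopping criterion $\partial f_2(x)\subset\nabla f_1(x)+B_\varepsilon(0)$;*
2. *finding $\xi\in\partial f(x)$ with $\|\xi\|\ge\rho/\alpha$;*
3. *finding a direction $u\ne0$ with $f'(x,u)\le-(\rho/\alpha)\|u\|$.*

*Proof.* Each task distinguishes $\rho\ge\varepsilon$ from $\rho<\varepsilon/\alpha$. For the last two, compare $\|\xi\|$ or $h(-u)/\|u\|$ with $\varepsilon/\alpha$. □

**REMARK 7.1.** In Lemma 5.1 the zero subgradient comes from an integral assignment with no empty cluster, and the reduction preserves this property. So every factor below the explicit lower bound of Theorem 7.1 remains NP-hard when the centers are the centroids of a nearest-center partition. These are points at which the $k$-means algorithm can stop.

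## 8. Conclusions

We have found the limit of accuracy for polynomial time versions of the inf-stationarity test in the DCD-Bundle method. For each fixed $k$, unless P = NP, it is the gap $\alpha_k$ of the relaxation (9), and $\alpha_k^2$ differs from $\frac2\pi\ln k$ by a bounded amount. Algorithm 4.1 finds a subgradient within the factor $\beta_k$ in mean square, and $\beta_k-\alpha_k\to0$ as $k\to\infty$.

These are worst-case results. The hard instances have high dimension and many exact ties, and without ties the subdifferential is a single vector. The results concern testing a given point and leaving it steeply. They do not show that finding some inf-stationary point is hard.

We do not know a closed form of $\alpha_k$ for $k\ge3$, or whether $\alpha_k=\alpha_k^c$ for all $k$.

## References

[1] N. Karmitsa, A. M. Bagirov, S. Taheri, New diagonal bundle method for clustering problems in large data sets, European Journal of Operational Research 263 (2) (2017) 367–379.

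[2] A. M. Bagirov, S. Taheri, J. Ugon, Nonsmooth DC programming approach to the minimum sum-of-squares clustering problems, Pattern Recognition 53 (2016) 12–24.

[3] J.-S. Pang, M. Razaviyayn, A. Alvarado, Computing B-stationary points of nonsmooth DC programs, Mathematics of Operations Research 42 (1) (2017) 95–118.

[4] Z. Feng, Y. Yuan, A perturbed DCA for computing d-stationary points of nonsmooth DC programs, arXiv:2601.02084 (2026).

[5] D. Greenstein, N. Hallak, Achieving directional-stationarity from a single random direction step, arXiv:2605.22045 (2026).

[6] M. Li, M. R. Metel, A. Takeda, Modified K-means algorithm with local optimality guarantees, arXiv:2506.06990 (2025).

[7] L. Tian, A. M.-C. So, Testing stationarity concepts for ReLU networks: Hardness, regularity, and robust algorithms, arXiv:2302.12261 (2023).

[8] L. Tian, A. M.-C. So, Testing approximate stationarity concepts for piecewise affine functions, arXiv:2501.03224 (2025).

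[9] Y. Ye, Parameterized complexity of stationarity testing for piecewise-affine functions and shallow CNN losses, arXiv:2605.10219 (2026).

[10] R. E. Rietz, A proof of the Grothendieck inequality, Israel Journal of Mathematics 19 (1974) 271–276.

[11] Yu. Nesterov, Semidefinite relaxation and nonconvex quadratic optimization, Optimization Methods and Software 9 (1998) 141–160.

[12] J. Briët, O. Regev, R. Saket, Tight hardness of the non-commutative Grothendieck problem, Theory of Computing 13 (2017). Numbering as in arXiv:1412.4413.

[13] S. Khot, A. Naor, Approximate kernel clustering, Mathematika 55 (2009) 129–165.

[14] A. Frieze, M. Jerrum, Improved approximation algorithms for MAX k-CUT and MAX BISECTION, Algorithmica 18 (1997) 67–81.

[15] M. Charikar, A. Wirth, Maximizing quadratic programs: Extending Grothendieck's inequality, in: Proceedings of FOCS, 2004.

[16] A. Andoni, High frequency moments via max-stability, in: Proceedings of ICASSP, 2017.

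[17] P. Raghavendra, Optimal algorithms and inapproximability results for every CSP?, in: Proceedings of STOC, 2008.

[18] P. Raghavendra, D. Steurer, Towards computing the Grothendieck constant, in: Proceedings of SODA, 2009.

[19] OpenAI, The Unique Games Theorem, preprint, github.com/openai/math (2026).

[20] V. Guruswami, P. Raghavendra, R. Saket, Y. Wu, Bypassing UGC from some optimal geometric inapproximability results, ACM Transactions on Algorithms 12 (1) (2016).

[21] M. Grötschel, L. Lovász, A. Schrijver, Geometric Algorithms and Combinatorial Optimization, Springer, Berlin, 1988.
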